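# The Linear Rate of DISA with Gaussian Linear Mappings: An Exact Limit, Hitting Times and Collection Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the Dual Inexact Splitting Algorithm (DISA) of Guo, Shi, Yang and Cao converges when each of $m$ agents composes a sharp penalty with a $p\times n$ Gaussian matrix of large norm. The rate is governed by one eigenvalue. We compute its limit on every network, as $p/n\to\alpha$, as the value of a convex program in $m^2$ variables. This value vanishes exactly when $m\alpha=1$. Below that point, the number of iterations per digit is determined by the hitting times of a random walk on the network, and is at least of order $m$ even on a complete graph. Well above it, the number is determined by the time the walk needs to visit about $n/p$ distinct agents. In this second regime the rate is bounded independently of both the norm of the mappings and the size of the network.

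## I. Introduction

We study the composite problem
$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\big(f_i(x)+g_i(U_ix)\big) \tag{1}
$$
on a connected network of $m\ge2$ agents. Agent $i$ alone knows the smooth convex function $f_i$, the closed convex function $g_i$, and the matrix $U_i\in\mathbb R^{p\times n}$. Two instances guide the analysis.

**Example 1.** The generalized LASSO: $f_i$ is a least-squares loss and $g_i=\|\cdot\|_1$.

**Example 2.** Private linear equations $U_ix=b_i$: here $g_i$ is the indicator function of $\{b_i\}$.

DISA [1] solves (1) with step-sizes that depend neither on $\|U_i\|$ nor on the network. The experiments in [1, Table IV] show more than this. They use Example 1 with Gaussian $U_i$, $m=4$ and $p=20$. While $\max_i\|U_i\|^2$ grows from order $10^4$ to order $10^8$, the iteration count stays on a plateau: 1278–1432 for $n=200$, 695–770 for $n=500$, and 645–665 for $n=1000$. The rate in [1, Theorem 4] contains the norm of the mappings and an unspecified subregularity modulus. It explains neither the plateau nor why larger problems are solved faster. We ask what determines the height of the plateau.

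For smooth problems with linear constraints, primal-dual methods are known to converge at a rate given by the least positive eigenvalue of a constraint matrix [2]–[4]. Linear convergence is also known for distributed linear equations [5]. For decentralized problems with private affine constraints, the recent worst-case complexities in [6] multiply a condition number of the network by one of the averaged constraints.

We find that, for Gaussian data, the network enters in a different way. Theorem 1 reduces the rate of DISA to an eigenvalue $\gamma$, and Theorem 2 gives the exact limit of $\gamma$. Theorems 3 and 4 bound this limit from both sides, on every network, by random-walk times. Theorem 5 gives a finite-size bound that does not involve the number of agents. On a cycle, the product of condition numbers is of order $m^3$ below the transition and $m^2n/p$ above it. The true orders of $1/\gamma$ are $m^2$ and $(n/p)^2$.

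For one matrix, the limit of the least singular value is due to Silverstein [7]. For block Gaussian models, free probability describes spectral edges in general [8], and variational formulas over positive definite matrices are given in [9], [10]. Stojnic [11] revisits Lehner's formula through random duality. The existence of a variational description is therefore expected. The new points here are its form as a Rayleigh quotient on the network and the random-walk laws that follow from it. Our proof combines Gordon's inequality [12], applied to several independent blocks as in [13], with a version of the bidiagonalization in [7].

Section II carries out the reduction, Section III analyzes Gaussian mappings, and Section IV concludes. The proofs are in the appendices.

*Notations and preliminaries:* We write $x(k)$ for the $k$-th coordinate of $x$, $\dagger$ for the pseudoinverse, and $\lambda^+_{\min}$ for the least positive eigenvalue. The constants $c,c'>0$ and those implied by $\asymp$ are absolute. Limits of random variables are in probability.

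Consider an $a\times b$ matrix of independent standard Gaussians with $a\ge b$. Each of the bounds $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ [14]. If $b/a\to\rho<1$, then $s_{\min}/\sqrt a\to1-\sqrt\rho$ [7].

## II. DISA with Large Linear Mappings

### A. Problem Statement

Let $W$ be a symmetric doubly stochastic matrix that is positive exactly on the edges and the diagonal, and let $V=\frac12(I-W)$. We use a common primal step-size $0<\tau<2/L$ and a dual step-size $\beta$ with $\theta:=\tau\beta\in(0,1)$. Put
$$
\bar\theta=1-\theta,\qquad A=\theta V,\qquad S_i=2I+U_iU_i^\top/\bar\theta .
$$
Then [1, Algorithm 1] reads
$$
\begin{aligned}
\bar x_i&=x_i-\tau(\nabla f_i(x_i)+\tilde y_i+U_i^\top y_i), &\bar u_i&=\mathrm{prox}_{\tau g_i}(u_i+\tau y_i),\\
\tilde y_i^+&=\tilde y_i+\beta\textstyle\sum_jV_{ij}\bar x_j, & y_i^+&=y_i+(\tau S_i)^{-1}(U_i\bar x_i-\bar u_i),\\
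x_i^+&=x_i-\tau(\nabla f_i(x_i)+\tilde y_i^++U_i^\top y_i^+), & u_i^+&=\mathrm{prox}_{\tau g_i}(u_i+\tau y_i^+).
\end{aligned}
$$

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Each $U_i$ has full row rank, and the equations $U_ix=b_i$ have a common solution. Each $g_i(b_i)$ is finite, and for some $r\in(0,\infty]$,
$$
g_i(u)\ge g_i(b_i)+r\|u-b_i\|\quad\text{for all }u\ne b_i .
$$
DISA starts from $u_i^0=b_i$ and zero dual variables.

Example 1 has $b_i=0$ and $r=1$. Example 2 has $r=\infty$.

### B. Reduction to One Eigenvalue

Define
$$
C=A\otimes I_n+\mathrm{diag}(U_i^\top S_i^{-1}U_i),\qquad \gamma=\lambda_{\min}^+(C). \tag{2}
$$
Let $x^\star$ minimize $\sum_if_i$ subject to all the equations $U_ix=b_i$. Put $x^*=1_m\otimes x^\star$, $F(x)=\sum_if_i(x_i)$, and
$$
R^2=\|x^0-x^*\|^2+\tau^2\|\nabla F(x^*)\|^2/\gamma,\qquad s=\min_i s_{\min}(U_i).
$$

**Theorem 1.** Suppose that Assumption 1 holds and $\tau rs\ge2R$. Then $x^\star$ solves (1), and the following statements hold.

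1. With $\varrho=\max\{|1-\tau\mu|,|1-\tau L|\}$,
$$\|x^k-x^*\|^2\le\max\{\varrho^2,1-\gamma\}^kR^2 .$$
2. Let the $f_i$ be quadratic and $\gamma\le(\tau\mu)^2/4$. For suitable linear terms and a suitable $x^0\neq x^*$,
$$\|x^k-x^*\|\ge\big(1-2\gamma/(\tau\mu)\big)^k\|x^0-x^*\| .$$
3. If $f_i(x)=\|x-a_i\|^2/(2\tau)$, then $x^k-x^*=-\tau(I-C)^k\nabla F(x^*)$ for $k\ge1$. The worst-case convergence factor over the $a_i$ is exactly $1-\gamma$.

*Proof:* See Appendix A.

**Remark 1.** Multiplying all $(U_i,b_i)$ by a factor larger than one increases $s$ and does not increase $R$. The condition $\tau rs\ge2R$ therefore holds at all large scales. For fixed $\tau\mu$ and $\tau L$, DISA then needs on the order of $1/\gamma$ iterations per digit when $\gamma$ is small.

Let $\Pi_i$ be the orthogonal projection onto the row space of $U_i$, and let $C_\infty=A\otimes I_n+\bar\theta\,\mathrm{diag}(\Pi_i)$. A singular value decomposition gives
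$$
\frac{s^2}{s^2+2}\,C_\infty\preceq C\preceq C_\infty. \tag{3}
$$
Thus $\gamma$ reaches a plateau at $\lambda^+_{\min}(C_\infty)$.

## III. Convergence Analysis for Gaussian Mappings

From now on $U_i=\sigma G_i$, where all entries of $G_1,\dots,G_m$ are independent $N(0,1/n)$ variables. In Theorems 2–4 the network is fixed, $n\to\infty$, and $p/n\to\alpha\in(0,1)$. The ratio of equations to unknowns is $\rho=m\alpha$.

### A. The Exact Limit

Assign to each agent a vector $z_i\in\mathbb R^m$, and write $z=(z_1,\dots,z_m)$. Define
$$
\mathcal E(z)=\sum_{i,j}A_{ij}\langle z_i,z_j\rangle,\qquad \Delta_i(z)=\sqrt\alpha\,\|z_i\|-|z_i(i)| .
$$
Let $\chi_i(z)$ be the distance from $z_i$ to the cone $\{w\in\mathbb R^m:|w(i)|=\sqrt\alpha\|w\|\}$.

**Theorem 2.** Suppose that $\rho\ne1$. For fixed $\sigma>0$, the eigenvalue $\gamma$ converges to
$$
\gamma_\sigma=\min_{\|z\|=1,\ w}\Big\{\mathcal E(z)+\bar\theta\|z-w\|^2+\frac{\sigma^2}2\sum_i\Delta_i(w)^2\Big\}>0 . \tag{4}
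$$
If $\sigma\to\infty$ with $n$, at any speed, then $\gamma$ and $\lambda_{\min}^+(C_\infty)$ both converge to
$$
\gamma_\infty=\min_{\|z\|=1}\Big\{\mathcal E(z)+\bar\theta\sum_i\chi_i(z)^2\Big\}>0 . \tag{5}
$$

*Proof:* See Appendix B.

**Remark 2.** In (5), the agents try to agree while agent $i$ keeps a fraction $\alpha$ of its squared length in its own coordinate. Both goals can be met exactly only if $m\alpha=1$. Hence $\gamma_\infty\to0$ as $\rho\to1$ from either side.

One may take $z\ge0$ in (5). In the variables $z_i(k)^2$, the objective is then a sum of terms $(\sqrt a-\sqrt b)^2$ with $a$ and $b$ linear, so the problem is convex.

Write $\sqrt\alpha=\sin\omega$ and $|z_i(i)|=\|z_i\|\sin\omega_i$, with angles in $[0,\pi/2]$. Then $\chi_i=\|z_i\|\,|\sin(\omega_i-\omega)|$, and $\chi_i/|\Delta_i|=\cos\frac{\omega_i-\omega}2\big/\cos\frac{\omega_i+\omega}2$. Therefore, for some finite $c_\alpha$,
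$$
|\Delta_i(z)|\le\chi_i(z)\le c_\alpha|\Delta_i(z)| . \tag{6}
$$

### B. Fewer Equations than Unknowns

Let $X_t$ be the continuous-time random walk with generator $-A$. From a uniform start, its mean hitting time of agent $k$ is $mA^\dagger_{kk}$ [15]. Put
$$
T_k=mA^\dagger_{kk}+m/\bar\theta,\qquad T_{\max}=\max_kT_k,\qquad \bar T=\frac1m\sum_kT_k .
$$

**Theorem 3.** On every network, for every $\rho<1$,
$$
\frac1{\gamma_\infty}\asymp\frac{T_{\max}}{1-\rho}+\frac{\bar T}{(1-\rho)^2}.
$$

*Proof:* See Appendix C.

**Remark 3.** The three experiments quoted in Section I have $(1-\rho)^{-2}=2.78$, $1.42$ and $1.18$. The theorem accounts for the direction of the observed trend: increasing $n$ moves the problem away from the transition.

### C. More Equations than Unknowns

Let $\mathcal R_t$ be the set of agents visited up to time $t$. By reversibility, the matrix
$$
K_{t,j}(i,l)=\mathbb P_i(X_t=l,\ |\mathcal R_t|\le j)
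$$
is symmetric. Define the *collection time*
$$
T_{\rm col}(j)=\inf\{t\ge0:\|K_{t,j}\|\le1/2\}.
$$
On a vertex-transitive weighted network the row sums of $K_{t,j}$ are equal, so $T_{\rm col}(j)$ is the median time to visit more than $j$ agents.

**Theorem 4.** On every network, for $\rho>1$ and $\theta\le1/2$,
$$
c\,T_{\rm col}\Big(\frac1{4\alpha}\Big)\le\frac1{\gamma_\infty}\le c'\,T_{\rm col}\Big(\frac4\alpha\Big).
$$
The right-hand side is finite when $\rho>4$.

*Proof:* See Appendix D.

The next bound needs no limit. It allows one equation per agent and exponentially many agents.

**Theorem 5.** Let $1\le p\le n$, $mp\ge18n$ and $\sigma\ge1$. Let $w_{\min}$ be the least edge weight of $W$. With probability at least $1-3me^{-n/2}$,
$$
\gamma\ge c\min\{\theta w_{\min}(p/n)^2,\ \bar\theta\,p/n\}.
$$
On this event, under the hypotheses of Theorem 1 with $\tau=1/L$ and $\theta=1/2$, DISA reaches $\|x^k-x^*\|\le\epsilon R$ in
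$$
O\Big(\Big(\frac L\mu+\frac{n^2}{w_{\min}p^2}\Big)\log\frac1\epsilon\Big)
$$
iterations.

*Proof:* See Appendix E.

This count can be far below the diameter of the network. That is possible because any $\lceil n/p\rceil$ agents already determine $x^\star$.

### D. Discussion

Standard estimates for hitting times and ranges [15], [16] give Table I. The entries in brackets are the products of $1/\lambda^+_{\min}(V)$ and $1/\lambda^+_{\min}(\frac1m\sum_iG_i^\top G_i)$. The second factor tends to $m/(1-\sqrt\rho)^2$.

**Table I.** Order of $1/\gamma_\infty$ for $\theta=1/2$ and uniform weights

| Network | $\rho\le1/2$ | $\rho\ge8$, $\alpha\le1/8$ |
|---|---|---|
| Cycle | $m^2\quad[m^3]$ | $\alpha^{-2}\quad[m^2/\alpha]$ |
| Two-dimensional torus | $m\log m\quad[m^2]$ | $\alpha^{-1}\log\alpha^{-1}\quad[m/\alpha]$ |
| Complete graph | $m\quad[m]$ | $\alpha^{-1}\quad[1/\alpha]$ |

The gain carries over to accelerated methods. The vector $C(x-x^*)$ can be computed from the $b_i$ in one communication round, and $\|C\|\le1$. The method of [4] therefore solves Example 2 in $O(\sqrt{L/(\mu\gamma)}\log(1/\epsilon))$ rounds.

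## IV. Conclusion

We computed the eigenvalue that governs DISA for large Gaussian mappings. It vanishes when equations and unknowns balance. Hitting times control it below this point, and collection times control it well above.

The analysis concerns solutions at which every penalty is at its kink. It gives the exact convergence factor for the isotropic losses of Theorem 1, and two-sided estimates for other quadratic losses. Solutions with only some active rows remain to be studied.

## Appendix A: Proof of Theorem 1

First run DISA with $\bar u_i=u_i=b_i$ imposed, and put $q_i=\tau(\tilde y_i+U_i^\top y_i)$. Then $q^+=q+C(\bar x-x^*)$. We have $0\preceq C\prec I$ and
$$
\ker C=\{1_m\otimes v:U_iv=0\text{ for all }i\}.
$$
Optimality of $x^\star$ thus means $\nabla F(x^*)\in\operatorname{ran}C$. Set
$$
e=x-x^*,\qquad d=q+\tau\nabla F(x^*)\in\operatorname{ran}C,\qquad a=e-\tau(\nabla F(x)-\nabla F(x^*)).
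$$
The iteration becomes
$$
e^+=(I-C)(a-d),\qquad d^+=d+C(a-d). \tag{7}
$$
As in [2], [3], expanding the squares gives
$$
\|e^+\|^2+\|d^+\|^2_{C^\dagger}=\|a\|^2+\|d\|^2_{C^\dagger}-\|d\|^2-\|a-d\|^2_{C(I-C)} .
$$
Here $\|a\|\le\varrho\|e\|$ and $\|d\|^2\ge\gamma\|d\|^2_{C^\dagger}$. So $\|e\|^2+\|d\|^2_{C^\dagger}$, initially at most $R^2$, contracts by the factor in part 1. In particular $\|q^k\|_{C^\dagger}=\|d^k-d^0\|_{C^\dagger}\le2R$.

Let $\zeta$ be the sum of the vectors $\bar x-x^*$ over the first $k$ iterations. Then $q^k=C\zeta$ and $\tau y_i^k=S_i^{-1}U_i\zeta_i$. Hence
$$
s^2\|\tau y_i^k\|^2\le\|\tau y_i^k\|^2_{S_i}\le\zeta^\top C\zeta=\|q^k\|_{C^\dagger}^2\le4R^2 .
$$
Thus $\|y_i^k\|\le r$ and $y_i^k\in\partial g_i(b_i)$. Both proximal steps return $b_i$, so the imposed trajectory is the true one. Since $\sum_iU_i^\top y_i^k\to-\sum_i\nabla f_i(x^\star)$, any cluster point of $y^k$ certifies that $x^\star$ solves (1). This proves part 1.

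In part 3 we have $a=0$, and the formula follows from (7). Every $d^0\in\operatorname{ran}C$ arises from some choice of the $a_i$.

For part 2, let $H=\nabla^2F$, $\hat C=C(I-C)^{-1}$, and
$$
P(t)=(1-t)^2\hat C+t^2I-t\tau H .
$$
Consider the $(\dim\ker C+1)$-th smallest eigenvalue of $P(t)$. It is positive at $t=0$. At $t_0=2\gamma/(\tau\mu)\in(\gamma,1)$, it is at most $\gamma+t_0^2-2\gamma\le0$. Hence $P(t)e=0$ for some $t\in(0,t_0]$ and $e\ne0$.

With $d=-(1-t)\hat Ce/t$, the pair $(e,d)$ is an eigenvector of (7) with eigenvalue $1-t$. Choose $x^0=x^*+e$, and choose the linear terms so that $\tau\nabla F(x^*)=d$. Scaling $(e,d)$ down ensures $\tau rs\ge2R$. ∎

## Appendix B: Proof of Theorem 2

We first treat a more general graph. Let $\Lambda$ be the Laplacian of a connected weighted graph whose vertices include $1,\dots,m$, and let $M$ be a positive diagonal matrix. For vectors $x_u$ indexed by the vertices, write $\mathcal E_\Lambda(x)=\sum\Lambda_{uv}\langle x_u,x_v\rangle$ and $\|x\|_M^2=\sum M_{uu}\|x_u\|^2$.

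Let $\lambda_n$ be the least positive eigenvalue of the form $\mathcal E_\Lambda(x)+\sigma^2\sum_i\|G_ix_i\|^2$ relative to $\|x\|_M^2$. Steps 1–3 show that $\lambda_n$ converges to
$$
\lambda=\min\Big\{\mathcal E_\Lambda(z)+\sigma^2\sum_{i=1}^m\Delta_i(z)^2:\ z_u\in\mathbb R^m,\ \|z\|_M=1\Big\}. \tag{8}
$$

We use the Perron–Frobenius theorem for irreducible symmetric matrices with nonpositive off-diagonal entries. If such a matrix has a nonzero nonnegative null vector, that vector is positive and the matrix is positive semidefinite. If it maps a positive vector to a positive vector, it is positive definite.

*Step 1: The minimizer.* Let $\varepsilon=\operatorname{sign}(\rho-1)$, and let $\delta_k$ be the indicator vector of vertex $k$.

**Lemma 1.** The value $\lambda$ is positive, and it is unchanged when each $\Delta_i^2$ in (8) is replaced by $(\varepsilon\Delta_i)_+^2$. There is a minimizer $z\ge0$ with all $z_u\ne0$ for which every $\eta_k:=\sigma^2\Delta_k(z)$ has sign $\varepsilon$. Put $\phi_k(u)=z_u(k)$, and let $D$ be diagonal with $D_k=\sqrt\alpha\,\eta_k/\|z_k\|$ for $k\le m$ and zeros elsewhere. Then
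$$
B\phi_k=\eta_k\delta_k\quad(k=1,\dots,m),\qquad B:=\Lambda+D-\lambda M. \tag{9}
$$

*Proof:* Consider the problem with the terms $(\varepsilon\Delta_i)_+^2$, and call its value $\lambda'\le\lambda$. If $\lambda'=0$, all $z_u$ equal one vector $v\ne0$, and $\varepsilon(\alpha\|v\|^2-v(i)^2)\le0$ for every $i$. Summing gives $\varepsilon(\rho-1)\le0$, which is false.

Taking absolute values gives a minimizer $z\ge0$. When differentiating at $z$, we may drop the absolute value in $\Delta_i$. For $\varepsilon=1$, this gives a differentiable majorant that is tight at $z$. For $\varepsilon=-1$, it does not change the $i$-th term near $z$ unless $z_i=0$, and there the gradient of the term is zero. We obtain (9) with $\lambda'$ in place of $\lambda$, with $\eta_k=\sigma^2\varepsilon(\varepsilon\Delta_k)_+$, and with $D_k=0$ if $z_k=0$.

If $z_u=0$, then (9) gives $(\Lambda\phi_k)(u)=0$ for all $k$. So $z$ vanishes at the neighbors of $u$, and then everywhere. Hence all $z_u\ne0$.

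Suppose that $\eta_k=0$ for some $k$. There are two cases.

- If $\phi_k\ne0$, then $\phi_k>0$. For each $j$ we have $0=\phi_k^\top B\phi_j=\eta_j\phi_k(j)$, so $D=0$. This yields the contradiction $0=1^\top B\phi_k=-\lambda'1^\top M\phi_k$.
- If $\phi_k=0$, then $\Delta_k>0$, so $\varepsilon=-1$. Replace $\phi_k$ by a small positive constant. This preserves $\mathcal E_\Lambda$, keeps $\Delta_k>0$, and increases the other $\Delta_j$ and $\|z\|_M$. Renormalizing contradicts minimality.

Thus all $\varepsilon\Delta_k>0$. The two objectives agree at $z$, and $\lambda'=\lambda$. ∎

*Step 2: Lower bound on $\lambda_n$.* For $y=(y_0,y_1,\dots,y_m)$, define
$$
\Phi(x,y)=\langle y_0,(\Lambda^{1/2}\otimes I)x\rangle+\sigma\sum_i\langle y_i,G_ix_i\rangle,
$$
$$
\Psi(x,y)=\langle y_0,(\Lambda^{1/2}\otimes I)x\rangle+\sigma\sum_i\big(\|x_i\|\langle h_i',y_i\rangle+\|y_i\|\langle h_i,x_i\rangle\big).
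$$
Here $h_i\in\mathbb R^n$ and $h_i'\in\mathbb R^p$ have independent $N(0,1/n)$ entries.

Gordon's inequality [12] compares two continuous Gaussian processes with equal means, indexed by $(a,b)$ in a product of compact sets. Suppose the covariance of the first is at least that of the second, with equality when $a=a'$. Then $\min_a\max_b$ of the first stochastically dominates that of the second.

Add $\sigma\sum_i\zeta_i\|x_i\|\|y_i\|$ to $\Phi$, with independent $\zeta_i\sim N(0,1/n)$. This changes $\Phi$ by $o(1)$ on bounded sets. Its covariance now exceeds that of $\Psi$ by
$$
\frac{\sigma^2}n\sum_i\big(\|x_i\|\|x_i'\|-\langle x_i,x_i'\rangle\big)\big(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle\big)\ge0,
$$
which vanishes if $x=x'$ or $y=y'$. So the inequality applies with either variable minimized.

We have $\|h_i'\|\to\sqrt\alpha$, and the $h_i$ are asymptotically orthonormal. After an orthogonal change of basis, and at a uniform cost $o(1)$, we may take $\|h_i'\|=\sqrt\alpha$ and $h_i=e_i$.

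Suppose that $\rho>1$. We have $\sqrt{\lambda_n}\ge\min_{\|x\|_M=1}\max_{\|y\|\le1}\Phi$, and
$$
\max_{\|y\|\le1}\Psi\ge\Big(\mathcal E_\Lambda(x)+\sigma^2\sum_i(\Delta_i(x))_+^2\Big)^{1/2}.
$$
Replace $x_u(1)$ by $(x_u(1)^2+\sum_{k>m}x_u(k)^2)^{1/2}$ and delete the coordinates beyond $m$. This preserves each $\|x_u\|$ and increases neither $\mathcal E_\Lambda$ nor any $\Delta_i$. By Lemma 1, the right-hand side is at least $\sqrt\lambda$.

Suppose that $\rho<1$. Passing to the adjoint gives $\sqrt{\lambda_n}\ge\min_y\max_{\|x\|_M\le1}\Phi$, where $y$ ranges over unit vectors with $y_0\in\operatorname{ran}(\Lambda\otimes I)$. Put $c_k=|\eta_k|/\phi_k(k)$, so that
$$
1/c_k=1/\sigma^2+\alpha/|D_k|.
$$
By (9), the matrix $B_k=B+c_k\delta_k\delta_k^\top$ annihilates $\phi_k$. Hence $B_k\succeq0$.

Given $y$, solve $(\Lambda^{1/2}\otimes I)x=y_0$. Each coordinate of $x$ has a free additive constant. Fix these constants by $c_kx_k(k)=\sigma\|y_k\|$ for $k\le m$, and by $x_1(k)=0$ for $k>m$. Apply $B_k\succeq0$ to coordinate $k\le m$, and $B_1\succeq0$ to the remaining coordinates. Summing gives
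$$
\mathcal E_\Lambda(x)-\sum_k|D_k|\|x_k\|^2+\sum_kc_kx_k(k)^2\ge\lambda\|x\|_M^2 .
$$
Moreover, $2\sigma\sqrt\alpha\|y_k\|\|x_k\|\le|D_k|\|x_k\|^2+\sigma^2\alpha\|y_k\|^2/|D_k|$. Therefore
$$
\begin{aligned}
2\Psi(x,y)&\ge\|y\|^2+\mathcal E_\Lambda(x)-\sum_k|D_k|\|x_k\|^2+\sum_kc_kx_k(k)^2\\
&\ge1+\lambda\|x\|_M^2\ \ge\ 2\sqrt\lambda\,\|x\|_M .
\end{aligned}
$$
Since $\Psi$ is positively homogeneous in $x$, we get $\max_{\|x\|_M\le1}\Psi\ge\sqrt\lambda$.

In both cases $\lambda_n\ge\lambda-o(1)$.

*Step 3: Upper bound on $\lambda_n$.* Take $z$ from Lemma 1, put $\hat z_i=z_i/\|z_i\|$, and fix an integer $\ell$. We construct vectors $\xi_k^t\in\mathbb R^n$, asymptotically orthonormal over all $(k,t)$, and vectors $\psi_i^t\in\mathbb R^p$, asymptotically orthonormal in $t$. With $a_i^t=\sum_k\hat z_i(k)\xi_k^t$ and $\psi_i^{-1}=0$, they will satisfy, for $0\le t<\ell$,
$$
G_ia_i^t=\sqrt\alpha\,\psi_i^t-\hat z_i(i)\psi_i^{t-1}+o(1),\qquad G_i^\top\psi_i^t=\sqrt\alpha\,a_i^t-\xi_i^{t+1}+o(1). \tag{10}
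$$

We use Gaussian conditioning as in [17]. Suppose that finitely many products $G_ia$ and $G_i^\top\psi$ have been revealed adaptively. Let $P_i$ and $P_i'$ project onto the orthogonal complements of the vectors $a$ and $\psi$, respectively, used with $G_i$. Conditionally, the matrices $P_i'G_iP_i$ are distributed as if the $G_i$ were fresh independent copies.

Start with $\xi_k^0=e_k$. At stage $t$, the vector $a_i^t$ is asymptotically a unit vector orthogonal to the earlier $a_i^s$. Reveal $G_ia_i^t$ and set $\psi_i^t=P_i'G_iP_ia_i^t/\sqrt\alpha$, using the projections from before this product was revealed. This vector is orthogonal to the earlier $\psi_i^s$, and its norm tends to one. By the second relation in (10) at the earlier stages,
$$
\langle\psi_i^s,G_ia_i^t\rangle=-\hat z_i(i)\mathbf 1_{s=t-1}+o(1)\qquad(s<t).
$$
Since $\|G_i\|=O(1)$, the first relation follows.

Next update $P_i$, reveal $G_i^\top\psi_i^t$, and set $\xi_i^{t+1}=-P_iG_i^\top\psi_i^t$. These vectors are conditionally independent Gaussians with covariances $\|\psi_i^t\|^2P_i/n$, so they extend the asymptotically orthonormal family. The first relation gives $\langle a_i^s,G_i^\top\psi_i^t\rangle=\sqrt\alpha\,\mathbf 1_{s=t}+o(1)$ for $s\le t$. This proves the second relation.

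Define $J:\mathbb R^m\to\mathbb R^n$ by $Je_k=\ell^{-1/2}\sum_{t<\ell}\xi_k^t$. It is asymptotically an isometry. Summing (10) over $t$ yields
$$
\sigma^2G_i^\top G_iJz_i=J(D_iz_i-\eta_ie_i)+O(\ell^{-1/2})+o(1).
$$
By (9), the family $(Jz_u)_u$ satisfies the eigenvalue equation at $\lambda$ with residual $O(\ell^{-1/2})+o(1)$. The problem is symmetric, so it has an eigenvalue within $O(\ell^{-1/2})+o(1)$ of $\lambda$. For large $\ell$ this eigenvalue is positive. Thus $\lambda_n\le\lambda+o(1)$.

*Step 4: Return to DISA.* A singular value decomposition shows that $x^\top Cx=\min_wQ(x,w)$, where
$$
Q(x,w)=\mathcal E(x)+\bar\theta\|x-w\|^2+\frac{\sigma^2}2\sum_i\|G_iw_i\|^2 .
$$
This is the form of Steps 1–3, with $\sigma^2/2$ in place of $\sigma^2$. The graph is the network with a pendant vertex attached to each agent, and $G_i$ acts at the pendant vertex.

Give the agents mass one and the pendant vertices mass $\delta>0$. Then
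$$
\|x\|^2\le\|x\|^2+\delta\|w\|^2\le(1+2\delta)\|x\|^2+(2\delta/\bar\theta)Q(x,w).
$$
The reciprocal of the least positive eigenvalue is the supremum of the squared distance to $\ker Q$ divided by $Q$. Hence
$$
1/\gamma\le1/\lambda_n\le(1+2\delta)/\gamma+2\delta/\bar\theta .
$$
The same inequalities relate $\gamma_\sigma$ and $\lambda$. Letting $n\to\infty$ and then $\delta\to0$ proves (4).

As $\sigma\to\infty$, the minimizers in (4) stay bounded, and their cluster points satisfy $\Delta_i(w)=0$. So $\gamma_\sigma\uparrow\gamma_\infty$. Since $s/\sigma\to1-\sqrt\alpha$, inequality (3) with arbitrarily large fixed $\sigma$ gives $\lambda^+_{\min}(C_\infty)\to\gamma_\infty$. A second use of (3) gives $\gamma\to\gamma_\infty$ when $\sigma\to\infty$ with $n$. ∎

## Appendix C: Proof of Theorem 3

*Upper bound.* Let $z\ge0$ minimize (5). Put
$$
v=\frac1m\sum_iz_i,\qquad \phi_k(i)=z_i(k),\qquad t_k=T_k/m,\qquad E_k=\phi_k^\top A\phi_k+\bar\theta\chi_k(z)^2 .
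$$
Then $\sum_kE_k=\gamma_\infty$ and $\sum_kt_k=\bar T$. The Cauchy–Schwarz inequality gives $(z_i(k)-v(k))^2\le A^\dagger_{ii}\,\phi_k^\top A\phi_k$. Hence $\|z_i-v\|^2\le t_i\gamma_\infty$.

Let $d_k=v(k)-\sqrt\alpha\|v\|$. By (6),
$$
|d_k|\le|z_k(k)-v(k)|+\chi_k+\sqrt\alpha\|z_k-v\|\le\sqrt{t_k}\big(\sqrt{E_k}+\sqrt{\alpha\gamma_\infty}\big).
$$
Thus $\sum_kd_k^2/t_k\le4\gamma_\infty$. Put $\nu=\sqrt m\|v\|$. Expanding $\|v\|^2=\sum_k(\sqrt\alpha\|v\|+d_k)^2$ gives
$$
(1-\rho)\nu^2=2\sqrt\rho\,\nu\sum_kd_k+m\sum_kd_k^2\le4\nu\sqrt{\bar T\gamma_\infty}+4T_{\max}\gamma_\infty .
$$
Also $1=\nu^2+\sum_i\|z_i-v\|^2\le\nu^2+\bar T\gamma_\infty$. Young's inequality now yields
$$
\frac1{\gamma_\infty}\le\frac{8T_{\max}}{1-\rho}+\frac{17\bar T}{(1-\rho)^2}.
$$

*Lower bound.* For large $n$, the row spaces of the $G_i$ are almost surely linearly independent. Take $q_i$ in the $i$-th row space with $v=\sum_iq_i\ne0$. The vector $1_m\otimes v/m$ is orthogonal to $\ker C_\infty$, so it equals $C_\infty x$ for some $x$.

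Summing this equation over the agents gives $\sum_i\bar\theta\Pi_ix_i=v$. By independence, $\bar\theta\Pi_ix_i=q_i$, and so $(A\otimes I)x=1_m\otimes v/m-q$. Evaluating $x^\top C_\infty x$ gives
$$
\frac1{\lambda_{\min}^+(C_\infty)}\ge\frac m{\|v\|^2}\sum_{i,j}N_{ij}\langle q_i,q_j\rangle,\qquad N=A^\dagger+I/\bar\theta . \tag{11}
$$
This holds for each of the $m!$ assignments of the pairs $(G_i,q_i)$ to the agents. By Theorem 2, all the left-hand sides tend to $1/\gamma_\infty$. We may therefore average the right-hand side over any group of permutations. We make two choices of $q$.

First, let $q_k$ be the normalized first row of $G_k$. Choose the other $q_i$ so that $-\sum_{i\ne k}q_i$ is the projection of $q_k$ onto the sum of the other row spaces. Then $\|v\|^2\to1-\rho+\alpha$.

The sum in (11) is at least $a^\top Na$, where $a_i=\langle q_i,q_k\rangle$. The average of $a$ over the permutations fixing $k$ is $\bar a=(1+\kappa)e_k-\kappa1_m$ for some $\kappa\ge0$. Since $\bar a^\top N\bar a\ge t_k$, Jensen's inequality gives
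$$
1/\gamma_\infty\ge T_{\max}/(1-\rho+\alpha)\ge\bar T . \tag{12}
$$

Second, let $y$ be a unit left singular vector for the least singular value of the stacked $mp\times n$ matrix, and put $q_i=G_i^\top y_i$. Then $\|v\|\to1-\sqrt\rho\le1-\rho$. Also $\|q\|^2\ge(1-\sqrt\alpha)^2-o(1)$, and $(1-\sqrt\alpha)^2>1/12$ because $\alpha<1/2$.

The average of $N$ over all permutations dominates $(\bar T/m)(I-1_m1_m^\top/m)$. So (11) gives
$$
\frac1{\gamma_\infty}\ge\frac{\bar T}{12(1-\rho)^2}-\bar T .
$$
Together with (12), this shows $1/\gamma_\infty\ge\bar T/(24(1-\rho)^2)$.

If $\alpha\le1-\rho$, then (12) also gives $1/\gamma_\infty\ge T_{\max}/(2(1-\rho))$. Otherwise $1-\rho<1/m$, and $T_{\max}\le m\bar T\le\bar T/(1-\rho)$. The lower bound follows in both cases. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Apply Lemma 1 with $\Lambda=A$, $M=I$ and $\sigma=c_\alpha$. By (6), $\lambda\ge\gamma_\infty$. All $\eta_k$ are positive, so $B$ maps the positive vector $\sum_k\phi_k$ to a positive vector. Thus $B\succ0$, that is, $A+D\succ\lambda I$. By (9),
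$$
D_k\,[(A+D)^{-1}]_{kk}\le D_k\,[B^{-1}]_{kk}=\sqrt\alpha\,\phi_k(k)/\|z_k\|\le\alpha .
$$

Kill the walk at rate $D_k$ while it is at $k$. The left-hand side above is the probability that a walk started at $k$ is eventually killed at $k$. By the strong Markov property at first visits, the probability of being killed at one of the first $j$ distinct agents is at most $\alpha j$.

Split $K_{t,j}$ according to whether the path has been killed by time $t$. The surviving part is entrywise at most $e^{-t(A+D)}$. The other part is symmetric and nonnegative, with row sums at most $\alpha j$. Hence
$$
\|K_{t,j}\|\le e^{-\gamma_\infty t}+\alpha j .
$$
It follows that $T_{\rm col}(1/(4\alpha))\le(\ln4)/\gamma_\infty$.

*Upper bound.* Assume that $t=T_{\rm col}(4/\alpha)$ is finite. All jump rates are at most one, so $\|K_{t,4/\alpha}\|\ge e^{-t}$ and $t\ge\ln2$. Write $\mathbf E=\sum_i\mathbb E_i$ for integration over the stationary path measure.

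For a function $\phi$ on the agents, the process
$$
M_u=\phi(X_u)-\phi(X_0)+\int_0^u(A\phi)(X_s)\,ds
$$
is a martingale with $\mathbf EM_t^2=2t\,\phi^\top A\phi$. Let $\hat M$ be the same martingale for the path reversed on $[0,t]$. Away from jump times, the Lyons–Zheng decomposition [18] reads
$$
2(\phi(X_u)-\phi(X_0))=M_u-\hat M_t+\hat M_{t-u}.
$$
Doob's inequality gives
$$
\mathbf E\sup_{u\le t}(\phi(X_u)-\phi(X_0))^2\le13\,t\,\phi^\top A\phi . \tag{13}
$$

Let $z\ge0$ minimize (5), and put $\phi_k(i)=z_i(k)$ and $\nu(i)=\|z_i\|$. Define nonnegative $Y$ and $Z$ by
$$
Y^2=\sum_k\sup_{u\le t}(\phi_k(X_u)-\phi_k(X_0))^2,\qquad Z^2=\sum_{k\in\mathcal R_t}\chi_k(z)^2 .
$$
By (13), $\mathbf EY^2\le13t\gamma_\infty$. Counting starts at $k$ and jumps into $k$ gives $\mathbf E\mathbf 1_{k\in\mathcal R_t}\le1+t$. Since $\bar\theta\ge1/2$, we get $\mathbf EZ^2\le2(1+t)\gamma_\infty$.

Every $k\in\mathcal R_t$ satisfies $\nu(k)\ge\nu(X_0)-Y$ and, by (6), $\sqrt\alpha\,\nu(k)\le\phi_k(k)+\chi_k$. On the event $|\mathcal R_t|>4/\alpha$, the triangle inequality therefore gives
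$$
2(\nu(X_0)-Y)\le\Big(\sum_{k\in\mathcal R_t}\alpha\,\nu(k)^2\Big)^{1/2}\le\nu(X_0)+Y+Z .
$$
So $\nu(X_0)\le3Y+Z$ on this event, and
$$
\mathbf E\big[\nu(X_0)^2;\,|\mathcal R_t|>4/\alpha\big]\le c't\gamma_\infty .
$$

Finally, $\|\nu\|=1$ and $\nu^\top A\nu\le\mathcal E(z)\le\gamma_\infty$. By the Cauchy–Schwarz inequality,
$$
\frac12\ge\nu^\top K_{t,4/\alpha}\,\nu\ge\nu^\top e^{-tA}\nu-\sqrt{c't\gamma_\infty}\ge1-t\gamma_\infty-\sqrt{c't\gamma_\infty}.
$$
Hence $t\gamma_\infty\ge c$. ∎

## Appendix E: Proof of Theorem 5

Let $k=\lceil16n/p\rceil\le17n/p$, and take a rooted spanning tree. It has at least $k$ edges. We partition its edges into subtrees with between $k$ and $3k$ edges each.

While more than $3k$ edges remain, choose a lowest vertex with at least $k$ edges below it. Each of its branches has at most $k$ edges, so we can remove a union of branches with between $k$ and $2k$ edges. The final remainder is the last subtree. The sets of non-root vertices of different subtrees are disjoint.

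For each subtree, stack the matrices $G_i$ of its non-root vertices. The stack has between $16n$ and $51n$ rows. By [14], with probability at least $1-3me^{-n/2}$, all singular values of all stacks lie in $[2,10]$ and all $\|G_i\|\le3$.

Fix $x$, and consider a subtree with root $o$, non-root vertex set $\mathcal S$, and $j\le3k$ edges. Let $\mathcal D$ be the sum of $\|x_a-x_b\|^2$ over its edges. Writing $x_i-x_o$ as a sum along a path gives $\|x_i-x_o\|^2\le j\mathcal D$, and also
$$
\sum_{i\in\mathcal S}\|G_i(x_i-x_o)\|^2\le j\sum_{\{a,b\}}\sum_{i\in\mathcal S}\|G_i(x_a-x_b)\|^2\le100j\mathcal D .
$$
Consequently,
$$
4\|x_o\|^2\le\sum_{i\in\mathcal S}\|G_ix_o\|^2\le2\sum_{i\in\mathcal S}\|G_ix_i\|^2+200j\mathcal D .
$$
Every vertex $l$ of the subtree thus satisfies $\|x_l\|^2\le\sum_{i\in\mathcal S}\|G_ix_i\|^2+102j\mathcal D$. Summing over vertices and subtrees yields
$$
\|x\|^2\le4k\sum_i\|G_ix_i\|^2+\frac{2448k^2}{\theta w_{\min}}\,x^\top(A\otimes I)x .
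$$

For $\sigma\ge1$ and $\|G_i\|\le3$, we have $U_i^\top S_i^{-1}U_i\succeq(\bar\theta/11)G_i^\top G_i$. This proves the bound on $\gamma$. The iteration count follows from Theorem 1. ∎

## References

[1] L. Guo, X. Shi, S. Yang and J. Cao, "DISA: A dual inexact splitting algorithm for distributed convex composite optimization," arXiv:2209.01850.

[2] P. Chen, J. Huang and X. Zhang, "A primal–dual fixed point algorithm for convex separable minimization with applications to image restoration," *Inverse Problems*, 2013.

[3] Z. Li, W. Shi and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[4] A. Salim, L. Condat, D. Kovalev and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[5] S. Mou, J. Liu and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, 2015.

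[6] D. Yarmoshik, N. T. Nguyen, A. Rogozin and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479.

[7] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, 1985.

[8] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023.

[9] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

[10] E. Parmaksiz and R. van Handel, "Computing extreme singular values of free operators," preprint, 2025.

[11] M. Stojnic, "An RDT based confirmation of Lehner's formula for Kronecker-Gaussian matrices," arXiv:2607.26551.

[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[13] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," preprint, 2024.

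[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[15] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[16] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symp.*, 1951.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[18] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.
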